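# A Short Proof of the Oracle Property in a Directed Network Model with Nodal Homophily and Nodal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the oracle property of the adaptive LASSO estimator in the directed network model of Xing, Wang, Wood and Zou (2025). The proof evaluates one elementary inequality at three points. At the true parameter, the inequality gives existence and $\sqrt N$-consistency. At an explicit linear function of the score, it gives asymptotic normality. At the estimator with its irrelevant coordinates erased, it gives exact selection. No epi-convergence, Karush–Kuhn–Tucker conditions or restricted estimator is used. The same inequality proves consistency of the network Bayesian information criterion. We also show that a penalty condition missing from the printed selection statement cannot be dropped.

*Keywords:* Adaptive LASSO; convexity; directed network model; oracle property.

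## 1 Introduction

Network data often come with many features recorded on each node, and only a few of these may influence which ties form. Dyadic exponential families are a natural setting in which to look for them. Holland and Leinhardt (1981) modeled reciprocity together with sender and receiver effects, and Graham (2017) and Yan et al. (2019) developed inference with covariates. Xing et al. (2025) give each group of features its own homophily, out-edge and in-edge coefficient, and select among these with an adaptive LASSO penalty. Their main result is the oracle property: the irrelevant coefficients are estimated as exactly zero, and the others as efficiently as if the true model were known.

Such results are usually proved in one of three ways. Fan and Li (2001) locate a $\sqrt N$-consistent minimizer, obtain sparsity from the signs of partial derivatives, and then expand the penalized score equation on the selected model. Zou (2006) passes to a limiting objective that takes the value $+\infty$, applies the epi-convergence theory of Geyer (1994) and Knight and Fu (2000), and adds a Karush–Kuhn–Tucker (KKT) argument for sparsity. This scheme is still in use; see Theorem B.36 of arXiv:2612.36738. The primal–dual witness method (Wainwright, 2009) analyzes an auxiliary estimator restricted to the true model and then certifies it by a dual vector. Each route treats estimation and selection with different tools.

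Here one deterministic inequality, Lemma 2, does both. It comes from integrating a second derivative twice and applying the triangle inequality. Consistency, normality and sparsity each follow by substituting one base point. Apart from Slutsky's lemma and similar basic facts, the only limit theorem in the proof is the continuity theorem for moment generating functions.

The ingredients are known, and the contribution is this reduction. Lemma 2 is a form of the LASSO "basic inequality", closest to the weighted version of Huang and Zhang (2012). Comparing a convex minimizer with an explicit linear statistic is the method of Hjort and Pollard (1993). Comparison with a point whose irrelevant coordinates are zero appears in Lemma 1 of Fan and Li (2001). The continuity condition on the information, and the use of the moment generating function of the score, follow Fahrmeir and Kaufmann (1985).

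Two points about the statement of Xing et al. (2025) need attention. First, it refers to Conditions (C1) and (C2) in an appendix, and neither that appendix nor the supplementary proofs are in the version available to us. We therefore cannot compare conditions word for word, and we state our own. Given an interior true parameter and a positive definite limiting information, our condition for the oracle property is *equivalent* to the pointwise quadratic expansion of the log-likelihood. It is thus implied by any regularity conditions that yield this expansion, and we also verify it from assumptions on the features. Second, their selection statement is printed without the lower bound on the penalty that their own discussion requires. It is false without that bound (Remark 1), so we include it.

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. The Appendix lists the conditions. All proofs are in the Supplementary Material that follows it, with the oracle property proved in Sections S.1 and S.2.

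## 2 The Directed Network Model

Let $X$ be the adjacency matrix of a directed graph on $[n]=\{1,\dots,n\}$ without self-loops. Node $i$ carries $m$ groups of features $v_{i1},\dots,v_{im}$, which we treat as fixed (the Appendix covers random features). There are $N=n(n-1)/2$ dyads $D_{ij}=(X_{ij},X_{ji})$, $i<j$.

Let $\omega$ be a symmetric similarity measure and $g$ a real function of a feature group. For $(a,b)\in\{0,1\}^2$, let $t_{ij}(a,b)$ be the vector of dimension $p=3m+2$ with entries $ab$, $a+b$ and, for $k\in[m]$,

$$
(a+b)\,\omega(v_{ik},v_{jk}),\qquad a\,g(v_{ik})+b\,g(v_{jk}),\qquad a\,g(v_{jk})+b\,g(v_{ik}).
$$

These entries measure reciprocity, density, homophily, out-edge effects and in-edge effects. The dyads are independent, with $\mathrm P_\theta\{D_{ij}=(a,b)\}\propto\exp\{\theta^\top t_{ij}(a,b)\}$, as in equations (2.2)–(2.4) of Xing et al. (2025). The log-likelihood is therefore

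$$
\mathcal L(\theta)=\theta^\top s-\log z(\theta),\qquad s=\sum_{i<j}t_{ij}(D_{ij}), \tag{2.1}
$$

where the normalizing constant $z(\theta)$ is a finite sum of exponentials. Differentiating it twice gives the information per dyad,

$$
I_N(\theta)=N^{-1}\nabla^2\log z(\theta)=N^{-1}\mathrm{Cov}_\theta(s).
$$

This matrix is nonrandom and positive semidefinite for every $\theta\in\mathbb R^p$.

Throughout, $p$ and the true parameter $\theta_0$ are fixed and $n\to\infty$. Probabilities are taken under $\theta_0$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 Methodology

### 3.1 Regularized Estimation and Local Reparameterization

Given $\lambda_N\ge0$ and weights $w_k\ge0$, which may depend on the data, the regularized estimator is

$$
\hat\theta=\arg\min_{\theta\in\Theta}Q(\theta),\qquad Q(\theta)=-\mathcal L(\theta)+\lambda_N\sum_{k=1}^pw_k|\theta_k|. \tag{3.1}
$$

The choice $\lambda_N=0$ gives $\hat\theta_{\rm MLE}$. An estimator or weight that is undefined on an event of vanishing probability may be given any value there.

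Introduce the normalized score and its cumulant generating function,

$$
Z=\frac{s-\mathrm Es}{\sqrt N},\qquad K(u)=\log\mathrm E\,e^{u^\top Z}=\log\frac{z(\theta_0+u/\sqrt N)}{z(\theta_0)}-\frac{u^\top \mathrm Es}{\sqrt N}.
$$

By (2.1), we have exactly

$$
\ell(u):=\mathcal L(\theta_0)-\mathcal L(\theta_0+u/\sqrt N)=K(u)-u^\top Z. \tag{3.2}
$$

Put $\mu_k=\lambda_Nw_k/\sqrt N$. In the coordinate $u=\sqrt N(\theta-\theta_0)$, the function $Q(\theta)+\mathcal L(\theta_0)$ becomes

$$
F(u)=\ell(u)+\sum_{k=1}^p\mu_k\,\big|\sqrt N\theta_{0k}+u_k\big|. \tag{3.3}
$$

### 3.2 Asymptotic Theory

Let $\mathcal A=\{k:\theta_{0k}\ne0\}$, and set

$$
a_w=\max_{k\in\mathcal A}\lambda_Nw_k,\qquad b_w=\min_{k\notin\mathcal A}\lambda_Nw_k,
$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. Let $I_{\mathcal A}(\theta_0)$ be the $\mathcal A\times\mathcal A$ block of $I(\theta_0)=\lim I_N(\theta_0)$. The theorems are numbered as in Xing et al. (2025).

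**Theorem 1.** *Assume Conditions (A1) and (A2) of the Appendix, and $a_w/\sqrt N=O_p(1)$. Then $\hat\theta$ exists and is unique with probability tending to one, and $\sqrt N(\hat\theta-\theta_0)=O_p(1)$.*

**Theorem 2 (Oracle property).** *Assume (A1), (A2) and $b_w/\sqrt N\xrightarrow{\rm P}\infty$.*

1. *(Selection consistency) If $a_w/\sqrt N=O_p(1)$, then $\mathrm P(\hat\theta_{\mathcal A^c}=0)\to1$.*
2. *(Asymptotic normality) If $a_w/\sqrt N\xrightarrow{\rm P}0$, then*

$$
\sqrt N(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})=I_{\mathcal A}(\theta_0)^{-1}Z_{\mathcal A}+o_p(1)\xrightarrow{d}\mathcal N\big(0,I_{\mathcal A}(\theta_0)^{-1}\big).
$$

Theorem 1 keeps the coordinates in $\mathcal A$ away from zero. With part 1, it shows that the support of $\hat\theta$ equals $\mathcal A$ with probability tending to one. For both statements, boundedness of $a_w/\sqrt N$ replaces the original requirement that it vanish. The unpenalized estimator needs no separate analysis.

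**Corollary 1.** *Assume (A1), (A2) and $\max_{k\in[p]}\lambda_Nw_k/\sqrt N\xrightarrow{\rm P}0$. Then $\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I(\theta_0)^{-1})$, and $\mathrm P(\hat\theta_k=0)\to0$ for every $k$. In particular, this holds for $\hat\theta_{\rm MLE}$.*

**Remark 1.** Part 1 of Theorem 2 is printed in Xing et al. (2025) with $a_w/\sqrt N\xrightarrow{\rm P}0$ as its only penalty condition. Take their weights $w_k=1/|\hat\theta_{{\rm MLE},k}|$ and any $\lambda_N\to0$. By Corollary 1 for the MLE,

$$
\lambda_Nw_k/\sqrt N=\lambda_N\big/\big|\sqrt N\hat\theta_{{\rm MLE},k}\big|\xrightarrow{\rm P}0\quad\text{for all }k.
$$

The printed condition holds, yet Corollary 1 gives $\mathrm P(\hat\theta_{\mathcal A^c}=0)\to0$ whenever $\mathcal A^c\neq\emptyset$. So the condition on $b_w$ cannot be omitted.

### 3.3 Network Bayesian Information Criterion

Let $\hat\theta_\lambda$ be the estimator (3.1) with tuning parameter $\lambda$, and let $\|\theta\|_0$ count the nonzero entries of $\theta$. Xing et al. (2025) choose $\lambda$ by minimizing

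$$
\mathrm{NBIC}_\lambda=-N^{-1/2}\mathcal L(\hat\theta_\lambda)+\|\hat\theta_\lambda\|_0\log N.
$$

Let $\Omega_-$ be the set of $\lambda$ for which the support of $\hat\theta_\lambda$ misses an element of $\mathcal A$. Let $\Omega_+$ be the set for which it strictly contains $\mathcal A$. This split is standard; see Wang and Leng (2007).

**Theorem 3.** *Assume (A1), and (A2) with $R_N/\log N\to\infty$. Let $w_k=1/|\hat\theta_{{\rm MLE},k}|$ and $0<\lambda_N^\circ\asymp\log N$. Then the support of $\hat\theta_{\lambda_N^\circ}$ is $\mathcal A$ with probability tending to one, and*

$$
\mathrm P\Big(\inf_{\lambda\in\Omega_-\cup\Omega_+}\mathrm{NBIC}_\lambda>\mathrm{NBIC}_{\lambda_N^\circ}\Big)\to1.
$$

Hence a minimizer of NBIC selects the true model with probability tending to one. On the log-likelihood scale, NBIC charges $c_N=\sqrt N\log N$ per coefficient. The proof uses only that $c_N\to\infty$ and $c_N=O(\sqrt N\log N)$, so it covers the ordinary BIC as well.

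## 4 Conclusion

Consistency, the oracle property and the validity of NBIC all follow from one lower bound on the increments of the objective. The argument uses the network only through the exponential form (2.1) and the stability of the information near $\theta_0$. Independence of the dyads is needed only to verify that stability. The proofs therefore apply unchanged to any exponential random graph model that satisfies (A1) and (A2). We have not treated a growing number of features.

## Appendix: Technical Conditions

**(A1)** The point $\theta_0$ is interior to $\Theta\subseteq\mathbb R^p$, and $I_N(\theta_0)$ converges to a positive definite matrix $I(\theta_0)$.

**(A2)** For some sequence $R_N\to\infty$, however slowly,

$$
\sup_{\|\theta-\theta_0\|\le 2R_N/\sqrt N}\|I_N(\theta)-I_N(\theta_0)\|\to0.
$$

The next proposition shows when (A2) holds. It is not used in the proofs of the theorems. Let $M_{ij}$ be the diameter of the set of four values of $t_{ij}$.

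**Proposition 1.** *Assume (A1).*

*(a) Condition (A2) holds for every $R_N\to\infty$ with $R_N\max_{i<j}M_{ij}=o(\sqrt N)$. In particular, if $\omega$ and $g$ are bounded on the features, it holds with $R_N=N^{1/4}$.*

*(b) If the nodes have i.i.d. features and $\mathrm EM_{12}^2<\infty$, then (A2) holds almost surely with $R_N=N^{1/4}$.*

*(c) If the third derivatives of $\mathcal L/N$ are bounded on a fixed neighborhood of $\theta_0$, uniformly in $N$, then (A2) holds with $R_N=N^{1/4}$.*

*(d) Condition (A2) holds if and only if, for each fixed $u\in\mathbb R^p$,*

$$
\mathcal L(\theta_0+u/\sqrt N)-\mathcal L(\theta_0)=u^\top Z-\tfrac12u^\top I(\theta_0)u+o_p(1).
$$

The choice $R_N=N^{1/4}$ also meets the requirement of Theorem 3.

If the features are random, define $Z$, $K$ and $I_N$ conditionally on them, and suppose that (A1) and (A2) hold almost surely with nonrandom $I(\theta_0)$ and $R_N$. Then Lemma 1 below holds unconditionally by bounded convergence, and Lemma 2 applies with probability tending to one. The proofs of the theorems do not change.

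## Supplementary Material

### S.1 Two Lemmas

Assume (A1) and (A2). Write $J=I(\theta_0)$ and $J_{\mathcal A}=I_{\mathcal A}(\theta_0)$, and let $4\kappa>0$ be the smallest eigenvalue of $J$. Since $\nabla^2\ell(u)=\nabla^2K(u)=I_N(\theta_0+u/\sqrt N)$, the function $\ell$ is convex on $\mathbb R^p$, and

$$
\varepsilon_N:=\sup_{\|u\|\le2R_N}\|\nabla^2K(u)-J\|\to0.
$$

We take $N$ large enough that $\varepsilon_N\le2\kappa$. The phrase "with high probability" means with probability tending to one.

**Lemma 1.** *We have $Z\xrightarrow{d}\mathcal N(0,J)$. For any random $u=O_p(1)$, we have $\nabla\ell(u)=Ju-Z+o_p(1)=O_p(1)$.*

*Proof.* Since $K(0)=0$ and $\nabla K(0)=\mathrm EZ=0$, integration along the segment from $0$ to $u$ gives

$$
\|\nabla K(u)-Ju\|\le\varepsilon_N\|u\|,\qquad |K(u)-\tfrac12u^\top Ju|\le\tfrac12\varepsilon_N\|u\|^2\qquad(\|u\|\le2R_N).
$$

By the second bound, $\mathrm Ee^{u^\top Z}\to e^{u^\top Ju/2}$ for every $u\in\mathbb R^p$. Pointwise convergence of moment generating functions to that of a normal law implies convergence in distribution to that law (Curtiss, 1942, with the Cramér–Wold device). This proves the first claim. The second follows from the first bound and (3.2). ∎

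Define the vector $r(u)\in\mathbb R^p$ by

$$
r_k(u)=\begin{cases}|\partial_k\ell(u)|+\mu_k,&k\in\mathcal A,\\[2pt] \max\{|\partial_k\ell(u)|-\mu_k,\,0\},&k\notin\mathcal A.\end{cases}
$$

**Lemma 2.** *Let $u_{\mathcal A^c}=0$ and $\|u\|\le R_N$. Then for all $d\in\mathbb R^p$,*

$$
F(u+d)-F(u)\ \ge\ \kappa\|d\|\min(\|d\|,R_N)-\sum_{k=1}^pr_k(u)|d_k|. \tag{S.1}
$$

*If also $\|r(u)\|<\kappa R_N$, then $F$ attains its minimum over $\mathbb R^p$, and every minimizer $\hat u$ satisfies*

$$
\|\hat u-u\|\le\|r(u)\|/\kappa. \tag{S.2}
$$

*Proof.* Along a unit-speed ray from $u$, the second derivative of $\ell$ is at least $2\kappa$ up to distance $R_N$, and nonnegative afterwards. Integrating twice,

$$
\ell(u+d)-\ell(u)-d^\top\nabla\ell(u)\ge\int_0^{\|d\|}2\kappa\min(t,R_N)\,dt\ge\kappa\|d\|\min(\|d\|,R_N).
$$

For $k\in\mathcal A$, the $k$th penalty term in (3.3) decreases by at most $\mu_k|d_k|$. For $k\notin\mathcal A$, it increases by exactly $\mu_k|d_k|$, because $\theta_{0k}=u_k=0$. Adding these bounds and using $d_k\,\partial_k\ell(u)\ge-|\partial_k\ell(u)||d_k|$ gives (S.1).

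If $\|r(u)\|<\kappa R_N$, the Cauchy–Schwarz inequality shows that the right side of (S.1) is positive whenever $\|d\|>\|r(u)\|/\kappa$. So the continuous function $F$ exceeds $F(u)$ outside the compact ball (S.2), which proves the last claim. ∎

### S.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $u=0$. Since $\nabla\ell(0)=-Z$,

$$
\|r(0)\|\le\|Z\|+\sqrt p\,a_w/\sqrt N=O_p(1),
$$

which is below $\kappa R_N$ with high probability. By (S.2), a minimizer $\hat u$ of $F$ then exists, and $\hat u=O_p(1)$. It is unique because $F$ is strictly convex on the ball of radius $R_N$. As $\theta_0$ is interior, $\theta_0+\hat u/\sqrt N$ lies in $\Theta$ with high probability, and then it equals $\hat\theta$. ∎

**Proof of Theorem 2.** Let $u=O_p(1)$ be any random vector with $u_{\mathcal A^c}=0$. Then $\nabla\ell(u)=O_p(1)$ by Lemma 1, while $\min_{k\notin\mathcal A}\mu_k=b_w/\sqrt N\xrightarrow{\rm P}\infty$. So with high probability Lemma 2 applies at $u$, and

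$$
r_k(u)=0\quad\text{for all }k\notin\mathcal A. \tag{S.3}
$$

*Part 1.* Take $u=(\hat u_{\mathcal A},0)$, which is $O_p(1)$ by Theorem 1, and $d=\hat u-u$. The vector $d$ vanishes on $\mathcal A$ and $r(u)$ vanishes off $\mathcal A$, so the sum in (S.1) is zero. Thus, with high probability,

$$
0\ge F(\hat u)-F(u)\ge\kappa\|d\|\min(\|d\|,R_N).
$$

This forces $d=0$, that is, $\hat\theta_{\mathcal A^c}=0$.

*Part 2.* Take $u=(J_{\mathcal A}^{-1}Z_{\mathcal A},0)$, so that $(Ju-Z)_{\mathcal A}=0$. Lemma 1 and $a_w/\sqrt N\xrightarrow{\rm P}0$ give $r_k(u)=o_p(1)$ for $k\in\mathcal A$. With (S.3), this gives $r(u)=o_p(1)$, and (S.2) yields

$$
\hat u_{\mathcal A}=J_{\mathcal A}^{-1}Z_{\mathcal A}+o_p(1)\xrightarrow{d}\mathcal N(0,J_{\mathcal A}^{-1}).\qquad∎
$$

**Proof of Corollary 1.** The arguments above use only one property of $\mathcal A$, namely $\theta_{0\mathcal A^c}=0$. We may therefore replace $\mathcal A$ by $[p]$, and part 2 gives the normal limit. If $\theta_{0k}\ne0$, then $\mathrm P(\hat\theta_k=0)\to0$ by consistency. If $\theta_{0k}=0$, the same holds because the limit law of $\sqrt N\hat\theta_k$ has no atom at zero. ∎

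### S.3 Proof of Theorem 3

Replacing $R_N$ by $\min(R_N,N^{1/4})$, we may assume $R_N\le N^{1/4}$. Put $c_N=\sqrt N\log N$ and

$$
B(\theta)=\ell\big(\sqrt N(\theta-\theta_0)\big)+c_N(\|\theta\|_0-|\mathcal A|).
$$

Then $\sqrt N\,\mathrm{NBIC}_\lambda-B(\hat\theta_\lambda)$ does not depend on $\lambda$, so it suffices to compare values of $B$.

Consider first $\lambda_N^\circ$. By Corollary 1 the weights are finite with high probability, and

$$
\frac{a_w}{\sqrt N}=O_p\Big(\frac{\log N}{\sqrt N}\Big),\qquad \frac{b_w}{\sqrt N}=\min_{k\notin\mathcal A}\frac{\lambda_N^\circ}{|\sqrt N\hat\theta_{{\rm MLE},k}|}\xrightarrow{\rm P}\infty.
$$

By Theorems 1 and 2, the support of $\hat\theta_{\lambda_N^\circ}$ is $\mathcal A$ with high probability. On that event, convexity, $\ell(0)=0$ and Lemma 1 give

$$
B(\hat\theta_{\lambda_N^\circ})=\ell(\hat u)\le\hat u^\top\nabla\ell(\hat u)=O_p(1).
$$

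Now let $\theta\in\mathbb R^p$ be arbitrary and put $d=\sqrt N(\theta-\theta_0)$. Inequality (S.1) at $u=0$, with no penalty, gives $\ell(d)\ge\|d\|\{\kappa\min(\|d\|,R_N)-\|Z\|\}$. With high probability $\|Z\|\le\kappa R_N/2$, and then for all $d$,

$$
\ell(d)\ge\begin{cases}-\|Z\|^2/(4\kappa),&\|d\|\le R_N,\\[2pt] \kappa R_N\|d\|/2,&\|d\|\ge R_N.\end{cases}
$$

If the support of $\theta$ strictly contains $\mathcal A$, it follows that

$$
B(\theta)\ge c_N-\|Z\|^2/(4\kappa).
$$

If the support misses an element of $\mathcal A$, put $\beta=\min_{k\in\mathcal A}|\theta_{0k}|$. Then $\|d\|\ge\beta\sqrt N\ge R_N$ for large $N$, so

$$
B(\theta)\ge\kappa\beta R_N\sqrt N/2-p\,c_N.
$$

Neither lower bound depends on $\theta$. Both tend to infinity in probability, the second because $R_N/\log N\to\infty$. Hence $\inf_{\lambda\in\Omega_-\cup\Omega_+}B(\hat\theta_\lambda)>B(\hat\theta_{\lambda_N^\circ})$ with high probability. ∎

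### S.4 Proof of Proposition 1

(a) Let $C_{ij}(\theta)=\mathrm{Cov}_\theta\{t_{ij}(D_{ij})\}$, so that $I_N=N^{-1}\sum_{i<j}C_{ij}$. Suppose $\|\theta-\theta_0\|\le\delta$. For each value $c$ of a dyad,

$$
\frac{\mathrm P_{\theta_0}(D_{ij}=c)}{\mathrm P_{\theta}(D_{ij}=c)}=\mathrm E\exp\big[(\theta-\theta_0)^\top\{t_{ij}(D_{ij})-t_{ij}(c)\}\big]\in\big[e^{-\delta M_{ij}},e^{\delta M_{ij}}\big].
$$

Since $\mathrm{Var}(Y)=\min_y\mathrm E(Y-y)^2$, the variance of any function of $D_{ij}$ changes by at most the same factor. In the positive semidefinite order,

$$
e^{-\delta M_{ij}}C_{ij}(\theta_0)\preceq C_{ij}(\theta)\preceq e^{\delta M_{ij}}C_{ij}(\theta_0). \tag{S.4}
$$

(Bach, 2010, has this comparison for logistic regression.) Summing over dyads gives

$$
\|I_N(\theta)-I_N(\theta_0)\|\le(e^{\delta\max M_{ij}}-1)\|I_N(\theta_0)\|.
$$

Now take $\delta=2R_N/\sqrt N$.

(b) For every $\theta$, the matrix $C_{ij}(\theta)$ is positive semidefinite with norm at most $M_{ij}^2$. With (S.4), this gives

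$$
\sup_{\|\theta-\theta_0\|\le\delta}\|I_N(\theta)-I_N(\theta_0)\|\le N^{-1}\sum_{i<j}M_{ij}^2\min(1,e^{\delta M_{ij}}-1).
$$

The average over pairs of an integrable symmetric function of i.i.d. variables converges almost surely to its mean (Serfling, 1980, Section 5.4). Apply this for $\delta=1,\frac12,\frac13,\dots$. The means tend to zero with $\delta$ by dominated convergence, so (A2) holds for every $R_N\to\infty$ with $R_N=o(\sqrt N)$.

(c) The maps $I_N$ are Lipschitz near $\theta_0$ with a common constant, so the supremum in (A2) is $O(R_N/\sqrt N)$.

(d) By (3.2), the remainder in the expansion is the nonrandom quantity $\frac12u^\top Ju-K(u)$. Under (A2) it tends to zero, by the proof of Lemma 1.

Conversely, suppose it tends to zero for every real $u$. The entire functions $\phi_N(u)=\mathrm Ee^{u^\top Z}$ on $\mathbb C^p$ satisfy $|\phi_N(u)|\le\phi_N(\mathrm{Re}\,u)$. On a real cube, the convex function $\phi_N$ is at most its largest value at a vertex, and these values converge. Thus the $\phi_N$ are uniformly bounded on compact subsets of $\mathbb C^p$.

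By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly together with all derivatives. On $\mathbb R^p$ the limit must be $e^{u^\top Ju/2}$, which is positive. Hence $\nabla^2K=\nabla^2\log\phi_N\to J$ uniformly on each fixed real ball. Letting the radius grow slowly enough gives (A2). ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4, 384–414.

Curtiss, J. H. (1942). A note on the theory of moment generating functions. *Annals of Mathematical Statistics* 13, 430–433.

Fahrmeir, L. and H. Kaufmann (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Annals of Statistics* 13, 342–368.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

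Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* 22, 1993–2010.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85, 1033–1063.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

Holland, P. W. and S. Leinhardt (1981). An exponential family of probability distributions for directed graphs. *Journal of the American Statistical Association* 76, 33–50.

Huang, J. and C.-H. Zhang (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *Journal of Machine Learning Research* 13, 1839–1864.

Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* 28, 1356–1378.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

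*Sparse von Mises circular–linear regression using the circular LASSO and circular γ–OMP algorithms* (2026). arXiv:2612.36738.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Wang, H. and C. Leng (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* 102, 1039–1048.

Xing, Z., Y. X. R. Wang, A. T. A. Wood, and T. Zou (2025). Regularization and selection in a directed network model with nodal homophily and nodal effects. arXiv:2504.04622.

Yan, T., B. Jiang, S. E. Fienberg, and C. Leng (2019). Statistical inference in a directed network model with covariates. *Journal of the American Statistical Association* 114, 857–868.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
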